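# Deterministic Probing and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

### Two-measurement qSGD has optimal convergence exponent of order $1/d$ on nonsmooth convex objectives

**Abstract.** Quasi-stochastic approximation (QSA) replaces random exploration by a deterministic signal. For smooth problems this gives rates far better than $1/\sqrt t$, with exponents independent of dimension. This paper shows that the comparison is reversed in high dimension for convex objectives without a bound on curvature.

The setting is gradient-free minimization of $L(\theta)=\frac12\|\theta\|^2+R(\theta)$ over $\mathbb R^d$, $d\ge3$, with $R$ convex and 1-Lipschitz. The algorithm is two-measurement quasi-stochastic gradient descent (qSGD), with exact measurements and perturbations fixed in advance. Random perturbations give mean-square error $O(d/n)$ on this class. The results for deterministic perturbations are as follows.

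(i) For any $N$ points in $\mathbb R^d$, there are two convex 1-Lipschitz functions that agree on these points, one increasing and the other decreasing in a common direction, at rate at least $2^{-10}N^{-5/(d-1)}$ everywhere. Hence a fixed finite-difference stencil needs $(1/\delta)^{\Omega(d)}$ points to determine a subgradient to small accuracy $\delta$.

(ii) For every perturbation sequence and horizon $N$, there is an objective on which qSGD started at the origin does not move for $N$ steps, whatever the gains. Its error is at least $2^{-10}(2N)^{-5/(d-1)}$.

(iii) Suppose the gain decays as $t^{-\rho}$ and the amplitude as $t^{-\gamma}$, with $0<\gamma<\rho<1$, and the probing signal is bounded, with covariance converging uniformly to the identity. Then one continuously differentiable objective limits the convergence exponent to $2/(d-1)$, from every initial condition, with or without Ruppert–Polyak averaging. In continuous time the bound is $2/(d-2)$, provided the variation of the signal grows at most linearly.

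(iv) Every exponent below $2/(d+10)$ is attained by a design of this kind. The best exponent for such designs is therefore $2/d+O(1/d^2)$.

## 1 Introduction

In gradient-free optimization the designer of the algorithm also chooses its noise. To minimize $L:\mathbb R^d\to\mathbb R$, one selects a probing signal $\xi$ and an amplitude $\varepsilon_t>0$, and measures

$$D_t=\frac{L(\Theta_t+\varepsilon_t\xi_t)-L(\Theta_t-\varepsilon_t\xi_t)}{2\varepsilon_t}.$$

With scalar gain $a_t$ and matrix gain $G_t$, the estimates follow the recursion

$$\Theta_{n+1}=\Theta_n-a_nG_n\xi_nD_n,\qquad n\ge0,\tag{1}$$

or the ODE

$$\tfrac{d}{dt}\Theta_t=-a_tG_t\xi_tD_t.\tag{2}$$

With i.i.d. probing, (1) is a form of Spall's SPSA [2]. With deterministic probing, (2) is the algorithm qSGD #3 of Chen, Devraj, Bernstein and Meyn [1].

The theory in [1] gives rates up to $1/t$ for smooth problems, and its authors conclude that randomness should be kept out of algorithm design. They leave two related questions open. Does the fast rate come from smoothness, or from continuous time? And what survives in high dimension?

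We answer these questions for (1) and (2) on the class

$$\mathcal L_d=\bigl\{L(\theta)=\tfrac12\|\theta\|^2+R(\theta)\ :\ R\text{ convex and 1-Lipschitz}\bigr\}.$$

Each member is strongly convex, with minimizer $\theta^*$ in the closed unit ball $B$.

The *convergence exponent* of a trajectory is the supremum of those $\varrho$ for which $\|\Theta_t-\theta^*\|=O(t^{-\varrho})$. The exponent of a design is the infimum of this quantity over $\mathcal L_d$ and over initial conditions.

**Contributions**

**1.** *Deterministic finite differences need exponentially many points.* Theorem 3.1 concerns an arbitrary set of $N$ points. Values on this set cannot determine a subgradient of a convex 1-Lipschitz function to accuracy better than $2^{-10}N^{-5/(d-1)}$. The points may be clustered at any number of scales, the estimator may be nonlinear, and the constant is independent of $d$.

**2.** *Every deterministic design stalls.* By Theorem 3.2, recursion (1) with prescribed perturbations needs

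$$N\ge\tfrac12\,(2^{10}\delta)^{-(d-1)/5}$$

steps to guarantee error $\delta$ on $\mathcal L_d$ from $\Theta_0=0$. Random probing reaches root mean-square error $\delta$ in $72d/\delta^2$ steps.

**3.** *For standard designs the optimal exponent is found to leading order.* Under assumptions (A1)–(A3) below, it lies between $2/(d+10)$ and $2/(d-1)$ for the recursion. For the ODE it lies between $2/(d+10)$ and $2/(d-2)$. For this algorithm, then, the fast rates depend on smoothness, and continuous time does not preserve them.

The bad objectives depend on the probing signal, and their gradients have no common Lipschitz bound. The results are thus consistent with the smooth theory in [1].

**Literature review**

**1. Quasi-stochastic approximation.** Lauand and Meyn [3, 4] improve the exponent of [1] to any value below 2, using averaging and carefully chosen frequencies. Their analysis requires a smooth vector field. Deterministic perturbations for SPSA are studied in [5, 6], also for smooth objectives.

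**2. Gradient-free optimization.** Random probing has polynomial complexity for Lipschitz convex functions [7, 8]. So do deterministic methods that choose their queries with unrestricted feedback. Protasov's method uses $O(d^2\log d\,\log(1/\delta))$ values [9], and Kerger [10] shows that the nearly quadratic dependence on $d$ is necessary.

Kornowski [11] obtains an exponential price of determinism for nonsmooth *nonconvex* problems. His proof, like ours, selects a direction that avoids small exceptional sets determined by the queries. Peng, Tang and Jia [12] obtain a polynomial separation for smooth nonconvex problems.

The work closest to Theorem 3.1 is that of Khan and Yuan [13]. They show that four directional derivatives determine a subgradient in the plane, and that their formula fails in three dimensions. We know of no earlier exponential lower bound for arbitrary stencils.

**3. Quadrature and convex geometry.** Integration of convex functions has deterministic rate $N^{-2/d}$ [14], and suffers from the curse of dimensionality [15]. These bounds do not apply directly here, because no particular integral has to be computed: any average of gradients would do. The bump functions in Appendix B come from this tradition.

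The proof of Theorem 3.1 uses equal-volume partitions from semi-discrete optimal transport [16], and a functional form of the fiber polytope of Billera and Sturmfels [17]. Zajíček's description of the singular set of a convex function [18] is a qualitative ancestor.

**Organization.** Section 2 contains three examples. The main results and an outline of the proofs are in Section 3, and consequences for design are in Section 4. Section 5 lists what remains open. Complete proofs are in the appendices.

## 2 Simple Examples

### 2.1 Random probing

The following benchmark is standard; see [7, 8]. The proof is included because part of it is needed later.

**Proposition 2.1.** *Let $d\ge2$ and $L\in\mathcal L_d$. In (1) take $G_n=I$ and $\Theta_0=0$, and let $\{\xi_n\}$ be i.i.d. and uniform on the sphere of radius $\sqrt d$.*

*(i) If $a_n=2/(n+8d)$ and $\varepsilon_n\le a_n$, then $\mathsf E\|\Theta_n-\theta^*\|^2\le72d/(n+8d)$.*

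*(ii) If $a_n=a_0(1+n)^{-\rho}$ and $\varepsilon_n=\varepsilon_0(1+n)^{-\gamma}$ with $0<\gamma<\rho<1$, then $\mathsf E\|\Theta_n-\theta^*\|^2=O(n^{-\gamma})$.*

*Proof.* Let $R_\varepsilon(\theta)$ be the average of $R$ over the ball of radius $\varepsilon\sqrt d$ about $\theta$, and put $L_\varepsilon=\frac12\|\cdot\|^2+R_\varepsilon$. By the divergence theorem, the conditional mean of $\xi_nD_n$ is $\nabla L_{\varepsilon_n}(\Theta_n)$. Strong convexity and the bounds $L\le L_\varepsilon\le L+\varepsilon\sqrt d$ give

$$\langle\nabla L_\varepsilon(\theta),\theta-\theta^*\rangle\ge\|\theta-\theta^*\|^2-\varepsilon\sqrt d.\tag{3}$$

As a function of $\xi_n$, the measurement $D_n$ is odd and $(1+\|\Theta_n\|)$-Lipschitz. The Poincaré inequality on the sphere bounds its conditional second moment by $2(1+\|\Theta_n\|)^2$. Hence $V_n=\mathsf E\|\Theta_n-\theta^*\|^2$ satisfies

$$V_{n+1}\le(1-2a_n+4da_n^2)V_n+2\sqrt d\,a_n\varepsilon_n+16da_n^2.$$

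In case (i) the right side is at most $(1-a_n)V_n+18da_n^2$, and induction gives $V_n\le36da_n$. In case (ii) it is eventually at most $(1-a_n)V_n+O(a_n\varepsilon_n)$. Since $\varepsilon_{n+1}/\varepsilon_n=1-o(a_n)$, induction gives $V_n=O(\varepsilon_n)$. ∎

### 2.2 Coordinate probing

The next example is of the kind found in [13]. In three dimensions, take

$$R(\theta)=\bigl(\theta_1+\theta_2+\theta_3-2\min_i\theta_i\bigr)/\sqrt3.$$

This function is even on each coordinate axis. If the probing signal cycles through the axes and $\Theta_0=0$, every measurement is zero and the estimate never moves. Yet $R$ has slope $1/3$ in the direction $(1,1,1)/\sqrt3$, and $\|\theta^*\|=1/3$.

### 2.3 Quasi-Monte Carlo

A richer stencil removes this failure, at a price. The average of $\partial_iR$ over $[-1,1]^d$ is half the difference between the averages of $R$ over two opposite faces. Approximate each face average by the product midpoint rule with $m$ nodes per coordinate.

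For a convex 1-Lipschitz function on $[-1,1]$, the midpoint average has error at most $1/(2m^2)$. Applying this one coordinate at a time gives the average gradient to within $d^{3/2}/(2m^2)$, using $N=2dm^{d-1}$ values. For fixed $d$ the error is $O(N^{-2/(d-1)})$.

One might hope to do much better by differencing at many scales, near points where $R$ is almost linear. Theorem 3.1 rules this out.

## 3 Main Results

### 3.1 Assumptions

Theorems 3.1 and 3.2 need none of the following assumptions. Theorems 3.3 and 3.4 concern *standard designs*, meaning those that satisfy them. In discrete time, $\int_s^t$ denotes the sum over $s\le n<t$.

**(A1)** $G_t=I$, $a_t=a_0(1+t)^{-\rho}$ and $\varepsilon_t=\varepsilon_0(1+t)^{-\gamma}$, with $a_0,\varepsilon_0>0$ and $0<\gamma<\rho<1$.

**(A2)** The probing signal is deterministic, $\|\xi_t\|\le b$ for a constant $b\ge1$, and

$$\lim_{\tau\to\infty}\ \sup_{s\ge0}\Bigl\|\frac1\tau\int_s^{s+\tau}\xi_t\xi_t^{\intercal}\,dt-I\Bigr\|=0.$$

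**(A3)** In continuous time, the total variation of $\xi$ on $[0,T]$ is $O(T)$.

Assumptions (A2) and (A3) hold for any finite mixture of sinusoids with unit covariance. Unlike in [1], the amplitude vanishes, so that the target is $\theta^*$ itself. The Ruppert–Polyak average is denoted $\Theta^{\rm RP}_t=t^{-1}\int_0^t\Theta_s\,ds$.

### 3.2 Main results

**Theorem 3.1.** *Let $d\ge2$, and let $P\subset\mathbb R^d$ have $N\ge1$ points. There are a unit vector $u$ and convex 1-Lipschitz functions $R_+,R_-$ that agree on $P$ and satisfy*

$$\pm\langle u,\nabla R_\pm(x)\rangle\ \ge\ 2^{-10}N^{-5/(d-1)},\qquad x\in\mathbb R^d.$$

*Both functions are $C^\infty$, with Lipschitz gradients whose Lipschitz constants depend on $P$.*

**Theorem 3.2.** *Let $d\ge2$ and $N\ge1$, and fix any perturbations $\{\varepsilon_n\xi_n:0\le n<N\}$. There is a $C^\infty$ objective $L\in\mathcal L_d$, with Lipschitz gradient, for which*

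$$\|\theta^*\|\ge2^{-10}(2N)^{-5/(d-1)},$$

*while recursion (1) with $\Theta_0=0$ gives $\Theta_1=\dots=\Theta_N=0$ for every choice of gains.*

In Theorem 3.2 the objective depends on the horizon, and the initial condition is specified. For standard designs both restrictions can be removed, and the exponent improves.

**Theorem 3.3.** *Suppose that $d\ge3$ and (A1)–(A3) hold. Let $d_\circ=d-1$ for recursion (1), and $d_\circ=d-2$ for the ODE (2). There is a continuously differentiable $L\in\mathcal L_d$ such that, for every initial condition and every $\varrho>2/d_\circ$,*

$$\limsup_{t\to\infty}t^\varrho\|\Theta_t-\theta^*\|=\limsup_{t\to\infty}t^\varrho\|\Theta^{\rm RP}_t-\theta^*\|=\infty.$$

This exponent is below $1/2$ once $d\ge6$ for the recursion, and once $d\ge7$ for the ODE.

**Theorem 3.4.** *Let $d\ge3$ and $0<\rho<1$. Put $\varrho=2\rho/(d+10)$, and take $\gamma=2\varrho$ in (A1). For either (1) or (2), there is a probing signal satisfying (A2) and (A3) for which*

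$$\|\Theta_t-\theta^*\|=O(t^{-\varrho}),$$

*uniformly over $L\in\mathcal L_d$ and over bounded sets of initial conditions.*

Letting $\rho\uparrow1$ and applying Theorem 3.3, the supremum of the exponents of standard designs is $2/d+O(1/d^2)$.

### 3.3 Proof outline

The difficulty in Theorem 3.1 is that $P$ may be badly clustered. Smooth interpolation then requires enormous curvature. Placing a separate cone at each point leaves a kink of size only $1/N$ at each. The proof avoids both losses in three steps.

1. Partition the unit ball of *slopes* into $N$ convex cells of equal volume, arranged so that the cells are subdifferentials of one convex function at the points of $P$. Each cell has volume radius $N^{-1/d}$, whatever the geometry of $P$.
2. Choose a direction $u$ that stays away from every secant of $P$. The cells may be very thin, so distance is measured in a separate norm for each cell.
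3. Slice the partition by hyperplanes orthogonal to $u$, and average the slices. This gives a convex function that is constant along $u$. It retains enough of each kink that its supporting planes can be tilted toward $u$ or toward $-u$, with no change to the values on $P$.

For Theorem 3.3, the objective has a valley that holds the estimates close to a line. Small bumps on its walls, placed where the probes will land, bias the motion along the line. The construction is repeated at a sequence of vanishing scales.

The signal in Theorem 3.4 is one frozen realization of a random sequence. To leading order in the exponent, no standard design improves on it.

## 4 Consequences for Algorithm Design

**Gradient estimates.** Let $\hat g$ be any vector computed from function values on $P$. It is the same for $R_+$ and $R_-$. For one of the two functions, its distance from the convex hull of all gradients is therefore at least $2^{-10}N^{-5/(d-1)}$.

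This covers one-measurement, one-sided and high-order formulas, whenever the evaluation points are fixed in advance. By Section 2.3, the optimal exponent for this estimation problem lies between $2/(d-1)$ and $5/(d-1)$.

**Acceleration.** The proof of Theorem 3.2 shows that $D_0=\dots=D_{N-1}=0$. The conclusion thus holds for any rule that stays at the origin until it sees a nonzero difference. This includes data-dependent matrix gains, batching, averaging, and momentum or linear filters started at rest.

**Pseudo-random probing.** Suppose the perturbation sequence is selected by a seed of $k$ bits. Apply Theorem 3.2 to all $2^kN$ perturbations together. One objective then stalls the algorithm for every seed, at error at least $2^{-10}(2^{k+1}N)^{-5/(d-1)}$.

A positive probability of error at most $\delta$, for every objective in $\mathcal L_d$, therefore requires

$$k+\log_2(2N)\ \ge\ \tfrac{d-1}{5}\bigl(\log_2(1/\delta)-10\bigr).$$

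**Random initialization.** This does not improve the exponent of a standard design, because Theorem 3.3 holds for every initial condition.

## 5 Conclusions

On $\mathcal L_d$, the two-measurement algorithm has polynomial complexity with random probing. With any prescribed deterministic probing, its worst-case complexity is $(1/\delta)^{\Omega(d)}$, the same form as for grid search. Three questions remain open.

- For unrestricted designs, the worst-case exponent lies between $2/(d+10)$ and $5/(d-1)$. The leading constant is determined here only for standard designs.
- Theorem 3.1 applies to one-measurement gradient estimates at a fixed parameter. We have no corresponding bound for the trajectories of qSGD #1 and #2 of [1], where the motion of the estimate changes the evaluation points.
- Unrestricted feedback removes the curse [9]. It would be useful to have a simple rule for adapting the probing signal that does so within the QSA architecture.

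## References

[1] S. Chen, A. Devraj, A. Bernstein and S. Meyn. Accelerating optimization and reinforcement learning with quasi-stochastic approximation. arXiv:2009.14431, 2020.

[2] J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 37, 1992.

[3] C. K. Lauand and S. Meyn. Extremely fast convergence rates for extremum seeking control with Polyak–Ruppert averaging. arXiv:2206.00814, 2022.

[4] C. K. Lauand and S. Meyn. Markovian foundations for quasi-stochastic approximation with applications to extremum seeking control. arXiv:2207.06371, 2022.

[5] S. Bhatnagar, M. C. Fu, S. I. Marcus and I-J. Wang. Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences. *ACM Trans. Model. Comput. Simul.* 13, 2003.

[6] Prashanth L. A., S. Bhatnagar, N. Bhavsar, M. Fu and S. I. Marcus. Random directions stochastic approximation with deterministic perturbations. arXiv:1808.02871, 2018.

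[7] Yu. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17, 2017.

[8] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *J. Mach. Learn. Res.* 18, 2017.

[9] V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes* 59, 1996.

[10] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[11] G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

[12] Y. Peng, Z. Tang and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.

[13] K. A. Khan and Y. Yuan. Constructing a subgradient from directional derivatives for functions of two variables. *J. Nonsmooth Anal. Optim.* 1, 2020.

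[14] C. Katscher, E. Novak and K. Petras. Quadrature formulas for multivariate convex functions. *J. Complexity* 12, 1996.

[15] A. Hinrichs, E. Novak and H. Woźniakowski. The curse of dimensionality for the class of monotone functions and for the class of convex functions. *J. Approx. Theory* 163, 2011.

[16] F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20, 1998.

[17] L. J. Billera and B. Sturmfels. Fiber polytopes. *Ann. of Math.* 135, 1992.

[18] L. Zajíček. On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.* 29, 1979.

[19] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[20] S. Stein. The symmetry function in a convex body. *Pacific J. Math.* 6, 1956.

[21] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.

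# Appendices

## A Convex Interpolation with Opposite Slopes

Write $|A|$ for volume. We use the Blaschke–Santaló inequality [19]: a convex body $K=-K$ and its polar $K^\circ$ satisfy $|K|\,|K^\circ|\le|B|^2$.

### A.1 Cells of equal volume

Given numbers $\ell=(\ell_p:p\in P)$, define

$$\varphi(g)=\max_{p\in P}\{\langle g,p\rangle-\ell_p\},\qquad C_p=\{g\in B:\varphi(g)=\langle g,p\rangle-\ell_p\}.$$

Each $C_p$ is compact and convex. The following lemma combines known arguments from [16] and [20].

**Lemma A.1.** *For a suitable $\ell$, each $C_p$ contains a translate $c_p+K_p$ of a convex body $K_p=-K_p\subset B$ with $|K_p|\ge2^{-d}|B|/N$.*

*Proof.* Consider

$$J(\ell)=\frac1{|B|}\int_B\varphi(g)\,dg+\frac1N\sum_p\ell_p.$$

Adding a constant to every $\ell_p$ does not change $J$. When $\min_p\ell_p=0$ we have $J(\ell)\ge N^{-1}\sum_p\ell_p-\max_p\|p\|$. Hence $J$ has a minimizer.

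Ties in the definition of $\varphi$ occur on a null set. So $J$ is differentiable, with $\partial J/\partial\ell_p=1/N-|C_p|/|B|$. At the minimizer, $|C_p|=|B|/N$ for every $p$.

By Fubini's theorem,

$$\int_{\mathbb R^d}|C_p\cap(2c-C_p)|\,dc=2^{-d}|C_p|^2.$$

The integrand vanishes for $c\notin C_p$, so it is at least $2^{-d}|C_p|$ at some point $c_p$. Take $K_p=(C_p-c_p)\cap(c_p-C_p)$. If $k\in K_p$ then $c_p\pm k\in B$, and therefore $k\in B$. ∎

Define the norm $\|x\|_p=\max_{k\in K_p}\langle k,x\rangle$, where the subscript is a point of $P$. Its unit ball is $K_p^\circ$, and

$$B\subset K_p^\circ,\qquad|K_p^\circ|\le2^dN|B|.\tag{4}$$

### A.2 Choice of direction

Put $w=\frac14N^{-2/d}$ and $\eta=\frac1{16}N^{-3/(d-1)}$.

**Lemma A.2.** *There is a unit vector $u$ such that $w_p:=\|u\|_p\ge w$ for all $p\in P$, and*

$$w_p\max_{k\in K_p\cap u^\perp}\langle k,q-p\rangle\ \ge\ \tfrac\eta2\,\|q-p\|_p,\qquad p,q\in P.\tag{5}$$

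*Proof.* Let $U$ be uniform on $B$. By (4), $\mathsf P\{\|U\|_p<w\}\le(2w)^dN$. The union of these events over $p$ has probability at most $2^{-d}\le1/4$.

Now fix $p\ne q$ and put $n=q-p$. Let $A$ be the $(d-1)$-dimensional volume of the orthogonal projection of $K_p^\circ$ onto $n^\perp$. The Steiner symmetral of $K_p^\circ$ in direction $n$ contains the double cone over this projection with apexes $\pm n/\|n\|$. Therefore $|K_p^\circ|\ge2A/d$.

The set $\{x\in B:\min_t\|x-tn\|_p<\eta\}$ projects into a set of volume $\eta^{d-1}A$, and its fibers have length at most 2. By (4),

$$\mathsf P\{\min_t\|U-tn\|_p<\eta\}\le\frac{2\eta^{d-1}A}{|B|}\le d\,2^dN\eta^{d-1}.$$

The union over all pairs has probability at most $d\,2^d/16^{d-1}\le1/2$.

Choose $U\neq 0$ outside both unions, and let $u=U/\|U\|$. Since $\|U\|\le1$, we have $w_p\ge w$, and $\|u-tn\|_p\ge\eta$ for all pairs and all $t$. In particular $w_p\ge\eta$, and $\|n-su\|_p\ge\eta|s|$ for every real $s$. It follows that

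$$\|n\|_p\le\|n-su\|_p+|s|w_p\le\frac{2w_p}{\eta}\|n-su\|_p.$$

Finally, the minimax theorem gives

$$\min_s\|n-su\|_p=\max_{k\in K_p}\inf_s\langle k,n-su\rangle=\max_{k\in K_p\cap u^\perp}\langle k,n\rangle.$$

This proves (5). ∎

### A.3 Averaging the slices

Choose $z_p\in K_p$ with $\langle z_p,u\rangle=w_p$.

**Lemma A.3.** *There are a function $F$ and vectors $g_p\in B\cap u^\perp$ such that*

$$F(q)\ge F(p)+\langle g_p,q-p\rangle+\tfrac\eta4\|q-p\|_p,\qquad p,q\in P.\tag{6}$$

*Proof.* For $|t|\le1$, define

$$F_t(x)=\max\{\langle g,x\rangle-\varphi(g):g\in B,\ \langle g,u\rangle=t\},\qquad F=\frac12\int_{-1}^1F_t\,dt.$$

The integral exists because $F_t(x)$ is bounded and concave in $t$. Each $F_t$ is convex and 1-Lipschitz, with $F_t(x+su)=F_t(x)+st$. Thus $F$ is convex, 1-Lipschitz and constant along $u$. All its subgradients lie in $B\cap u^\perp$.

Fix $p$. We have $\langle g,p\rangle-\varphi(g)\le\ell_p$ on $B$, with equality on $C_p$. Any $g\in C_p$ with $\langle g,u\rangle=t$ therefore attains the maximum defining $F_t(p)$, and so belongs to $\partial F_t(p)$.

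Let $t_p=\langle c_p,u\rangle$ and $k\in K_p\cap u^\perp$. For $|s|\le1$, the vector $c_p+sz_p+(1-|s|)k$ lies in $C_p$. Hence it is a subgradient of $F_t$ at $p$ when $t=t_p+sw_p$. Integrating over $s$ shows that $w_pc_p+\frac12w_pk$ is a subgradient at $p$ of

$$\frac12\int_{t_p-w_p}^{t_p+w_p}F_t\,dt.$$

The rest of the integral defining $F$ is convex. Add one of its subgradients at $p$, chosen independently of $k$. We obtain a vector $g_p$ such that

$$g_p+\tfrac12w_pk\in\partial F(p)\qquad\text{for every }k\in K_p\cap u^\perp.$$

Taking $k=0$ gives $g_p\in B\cap u^\perp$. Maximizing the subgradient inequality over $k$ and applying (5) gives (6). ∎

**Proof of Theorem 3.1.** Define

$$Q_\pm(x)=\frac12\max_{p\in P}\Bigl\{F(p)+\bigl\langle g_p\pm\tfrac\eta8z_p,\ x-p\bigr\rangle\Bigr\}.$$

Since $|\langle z_p,q-p\rangle|\le\|q-p\|_p$, inequality (6) shows that at $x=q\in P$ the term indexed by $q$ is the unique maximum. So $Q_\pm$ is affine near $q$, and $Q_\pm(q)=F(q)/2$.

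Every slope $g$ in the definition of $Q_\pm$ has norm at most 1, and satisfies

$$\pm\langle u,g\rangle\ge\frac{\eta w}{16}=2^{-10}N^{-2/d-3/(d-1)}\ge2^{-10}N^{-5/(d-1)}.$$

Let $R_\pm$ be the convolution of $Q_\pm$ with an even, smooth probability density of sufficiently small support. The values on $P$ are unchanged. The resulting functions are convex and smooth, with bounded Hessians, and their gradients are averages of the slopes above. ∎

**Proof of Theorem 3.2.** Apply Theorem 3.1 to $P=\{\pm\varepsilon_n\xi_n:0\le n<N\}$, which has at most $2N$ points. Set

$$R(x)=\tfrac12\bigl[R_+(x)+R_-(-x)\bigr].$$

This function is convex and 1-Lipschitz. It is even on $P$, because $P=-P$ and $R_+=R_-$ there. The same is true of $L=\frac12\|\cdot\|^2+R$. By induction, $D_n=0$ and $\Theta_{n+1}=0$ for $n<N$.

Also $\langle u,\nabla R\rangle\ge2^{-10}(2N)^{-5/(d-1)}$ everywhere. The bound on $\|\theta^*\|$ follows from $\theta^*=-\nabla R(\theta^*)$. ∎

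## B Slow Convergence for a Fixed Objective

This appendix proves Theorem 3.3, treating discrete and continuous time together. The right side of (2) is Lipschitz in $\Theta$, uniformly on bounded time intervals, so solutions exist and are unique.

### B.1 Constants

Let $A$ be a subset of a hyperplane, and let $r>0$. Mollifying the indicator of the $r/2$-neighborhood of $A$ gives a smooth *cutoff* $\chi$ on that hyperplane. It takes values in $[0,1]$, equals 1 on $A$, and vanishes at distance $r$ or more from $A$. It satisfies $\|\nabla^k\chi\|\le\frac12C_0r^{-k}$ for $k=1,2$, where $C_0\ge1$ depends only on $d$.

Set

$$\sigma=10^{-5}b^{-3},\qquad M=8b^3/\sigma,\qquad\lambda_1=\sigma/(8b^2C_0M).$$

Fix an integer $\tau$ for which the supremum in (A2) is at most $\sigma/4$.

The remaining parameters are defined recursively. Given $\lambda_j$, choose a large multiple $T_j$ of $\tau$, and put

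$$\bar\varepsilon_j=\varepsilon_{T_j},\qquad r_j=(j^2T_j)^{-1/d_\circ},\qquad\delta_j=\lambda_j^2r_j^2,\qquad\lambda_{j+1}=\frac{\delta_j}{j+1}.$$

Here $T_j$ is taken so large that $\log T_j\ge j+1/\lambda_j$, and $2b\bar\varepsilon_j\le r_i\bar\varepsilon_i$ for all $i<j$. Then

$$\sum_j\lambda_j\le\tfrac12,\qquad\sum_{i>j}\lambda_i=o(\delta_j),\qquad\delta_j=T_j^{-2/d_\circ-o(1)}.\tag{7}$$

Write $x^j_t=\varepsilon_t\xi_t/\bar\varepsilon_j$. For $T_j\le t\le3T_j$ we have $\frac13\le\varepsilon_t/\bar\varepsilon_j\le1$.

### B.2 The objective

**Lemma B.1.** *There are a unit vector $u$ and smooth odd functions $\phi_j$ on $u^\perp$ with the following properties, where $\Pi$ is the orthogonal projection onto $u^\perp$.*

*(i) $|\phi_j|\le1$, and $\|\nabla^k\phi_j\|\le C_0r_j^{-k}$ for $k=1,2$. The support of $\phi_j$ lies in $\{r_j\le\|y\|\le b+1\}$.*

*(ii) The quantity $\langle u,x^j_t\rangle\phi_j(\Pi x^j_t)$ is nonnegative on $[2T_j,3T_j)$. For all large $j$, its average over this interval is at least $1/(240b^2)$.*

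*Proof.* Let $S_j$ be the closure of $\{0\}\cup\{\pm x^j_t:2T_j\le t<3T_j\}$. It can be covered by $N_j$ balls of radius $r_j$. In discrete time $N_j=O(T_j)$, and in continuous time (A3) gives $N_j=O(T_j/r_j)$. In both cases $N_jr_j^{d-1}=O(j^{-2})$.

Call $x\in S_j$ *blocked* if some $x'\in S_j$ has $\|x-x'\|\ge1/6$ and $\|\Pi(x-x')\|\le2r_j$. For large $j$, this requires a center $c$ of the cover with $\|x-c\|\ge1/12$ and $\|\Pi(x-c)\|\le3r_j$. If $u$ is uniform on the sphere, each center has this property with probability $O(r_j^{d-1})$.

The expected fraction of times in $[2T_j,3T_j)$ at which $x^j_t$ is blocked is therefore $O(j^{-2})$. This is summable, so we can fix $u$ for which the fraction tends to zero.

Let $\chi_j$ be the cutoff at scale $r_j$ for the set

$$A_j=\{\Pi x:\ x\in S_j\text{ is not blocked, and }\langle u,x\rangle\ge1/6\},$$

and put $\phi_j(y)=\chi_j(y)-\chi_j(-y)$. If $x'\in S_j$ and $\langle u,x'\rangle\le0$, then $\Pi x'$ is at distance at least $2r_j$ from $A_j$. The case $x'=0$ completes the proof of (i).

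It also follows that $\langle u,x\rangle\phi_j(\Pi x)\ge0$ on $S_j$. Since $S_j=-S_j$, this quantity is at least $1/6$ whenever $x$ is not blocked and $|\langle u,x\rangle|\ge1/6$.

By (A2), the average of $\langle u,x^j_t\rangle^2$ is at least $1/18$. As $\|x^j_t\|\le b$, the fraction of times with $|\langle u,x_t^j\rangle|\ge1/6$ is at least $1/(36b^2)$. For large $j$, removing the blocked times leaves a fraction at least $1/(40b^2)$. This proves (ii). ∎

Define $H_j$ by $H_j(0)=0$ and $H_j'(q)=\min\{1,q/(M\bar\varepsilon_j)\}$. Set

$$\Psi_j(y)=\delta_j\bar\varepsilon_j\,\phi_j(y/\bar\varepsilon_j),\qquad R(\theta)=\sum_{j\ge1}\bigl[\lambda_jH_j(\|\Pi\theta\|)-\Psi_j(\Pi\theta)\bigr].$$

On the support of $\Psi_j$, the Hessian of $\lambda_jH_j(\|y\|)$ is $\lambda_jI/(M\bar\varepsilon_j)$. This dominates $\|\nabla^2\Psi_j\|\le C_0\lambda_j^2/\bar\varepsilon_j$, so each summand is convex. Since $\nabla\Psi_j(0)=0$, the same Hessian bound gives

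$$\|\nabla\Psi_j(y)\|\le\frac{\sigma}{8b^2}\,\lambda_jH_j'(\|y\|).\tag{8}$$

Each summand is thus $C^1$ and $2\lambda_j$-Lipschitz, with zero value and gradient at the origin. By (7), $L=\frac12\|\cdot\|^2+R$ is a $C^1$ member of $\mathcal L_d$, and $\theta^*=0$.

### B.3 Dynamics over one window

Fix the initial condition. We work on $[T_j,3T_j]$ and drop the index $j$ where possible. Asymptotic notation refers to $j\to\infty$.

Write $Z_t=\langle u,\Theta_t\rangle$ and $Y_t=\Pi\Theta_t$. Let $v$ be the gradient of $\frac12\|\theta\|^2+\sum_{i\le j}\lambda_iH_i(\|\Pi\theta\|)$, so that

$$v(\Theta_t)=Z_tu+\omega(\|Y_t\|)\frac{Y_t}{\|Y_t\|},\qquad\omega(q)=q+\sum_{i\le j}\lambda_iH_i'(q).$$

The second term of $v$ is zero when $Y_t=0$. Both $v$ and $\omega$ are Lipschitz with constant $\kappa=1+1/\bar\varepsilon$. Because $\gamma<\rho$, we have $a_T\kappa\to0$.

The contribution of $-\Psi_j$ to the measurement $D_t$ is

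$$e_t=-\frac{\delta\bar\varepsilon}{2\varepsilon_t}\Bigl[\phi\bigl(Y_t/\bar\varepsilon+\Pi x_t\bigr)-\phi\bigl(Y_t/\bar\varepsilon-\Pi x_t\bigr)\Bigr],\qquad|e_t|\le3\delta.\tag{9}$$

**Lemma B.2.** *Let $s\in[T,3T)$ be a multiple of $\tau$. Put $\alpha_s=\tau a_s$ and $\bar e_s=\tau^{-1}\int_s^{s+\tau}\xi_te_t\,dt$. For large $j$,*

$$\Theta_{s+\tau}=\Theta_s-\alpha_s\bigl[v(\Theta_s)+\bar e_s+E_s\bigr],\qquad\|E_s\|\le\sigma\bigl(\|v(\Theta_s)\|+\delta\bigr).\tag{10}$$

*Moreover, $\|v(\Theta_t)-v(\Theta_s)\|=o(\|v(\Theta_s)\|+\delta)$, uniformly over such $s$ and over $t\in[s,s+\tau]$.*

*Proof.* We first show that

$$\bigl|D_t-\langle\xi_t,v(\Theta_t)\rangle-e_t\bigr|\le\frac\sigma{2b}\|v(\Theta_t)\|+o(\delta).\tag{11}$$

Central differences are exact on quadratics, so there are three sources of error.

*The terms $H_i$ with $i\le j$.* If $\|Y_t\|\le(M-b)\bar\varepsilon_i$, both probes lie in the quadratic region and there is no error. Otherwise $H_i'(\|Y_t\|)\ge\frac12$. The gradient of $H_i(\|y\|)$ has Lipschitz constant $1/(M\bar\varepsilon_i)$, so the error in this term is at most $\lambda_ib^2/M$. The total is at most $(2b^2/M)\|v(\Theta_t)\|=\sigma\|v(\Theta_t)\|/(4b)$.

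*The terms $\Psi_i$ with $i<j$.* The projected segment joining the probes meets the support of $\Psi_i$ only if $\|Y_t\|\ge r_i\bar\varepsilon_i-b\bar\varepsilon\ge b\bar\varepsilon$. In that case all its points have norm at most $2\|Y_t\|$. By (8) and the inequality $H_i'(2q)\le2H_i'(q)$, the total is again at most $\sigma\|v(\Theta_t)\|/(4b)$.

*The summands with $i>j$.* These contribute at most $2b\sum_{i>j}\lambda_i=o(\delta)$.

This proves (11). Together with (9), it gives

$$\sup_t\|v(\Theta_t)-v(\Theta_s)\|\le O(\alpha_s\kappa)\,\sup_t\bigl(\|v(\Theta_t)\|+\delta\bigr),$$

with suprema over the window. The last assertion of the lemma follows, since $\alpha_s\kappa\to0$.

Now integrate the dynamics over the window, replacing $a_t$ by $a_s$ and $v(\Theta_t)$ by $v(\Theta_s)$. The covariance error contributes at most $\frac\sigma4\|v(\Theta_s)\|$ to $E_s$. The error in (11) contributes at most $\frac\sigma2\|v(\Theta_s)\|$. Everything else is $o(\|v(\Theta_s)\|+\delta)$. ∎

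**Lemma B.3.** *For large $j$, the quantity $W_s=\max\{|Z_s|,\omega(\|Y_s\|)\}$ is at most $32b\delta$ at every multiple $s$ of $\tau$ in $[2T,3T]$.*

*Proof.* Suppose $W_s\le h$, where $h\ge32b\delta$. Then $\|v(\Theta_s)\|\le2h$, and

$$\|\bar e_s+E_s\|\le3b\delta+\sigma(2h+\delta)\le h/4.$$

Take $j$ so large that $\alpha_s\kappa\le1$. By (10), both $q_s=|Z_s|$ and $q_s=\|Y_s\|$ satisfy

$$q_{s+\tau}\le q_s-\alpha_sf(q_s)+\alpha_sh/4,$$

with $f(q)=q$ in the first case and $f=\omega$ in the second.

The maps $f$ and $q\mapsto q-\alpha_sf(q)$ are nondecreasing. Hence the bound $W_s\le h$ persists. For each component, the bound $f(q_s)\le h/2$ also persists once it is reached. Until then, $q_s$ decreases by at least $\alpha_sh/4$ per window. Initially $q_s\le f(q_s)\le h$. So $W\le h/2$ as soon as the accumulated sum of the $\alpha_s$ reaches 4.

It remains to count halvings. We have $|D_t-\langle\xi_t,\Theta_t\rangle|\le b$, and the linear part of the dynamics is nonexpansive once $a_tb^2\le2$. Hence $W_T=O(T)$. By (7), $O(\log T)$ halvings bring $W$ down to $32b\delta$. The sum of the $\alpha_s$ over $[T,2T)$ is of order $T^{1-\rho}$, which is more than enough. ∎

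### B.4 Proof of Theorem 3.3

By Lemmas B.2 and B.3, for $2T\le t<3T$,

$$\lambda_jH_j'(\|Y_t\|)\le\|v(\Theta_t)\|=O(\delta)=O(\lambda_j^2r^2).$$

Therefore $\|Y_t\|/\bar\varepsilon=O(r^2)$. Since $\phi$ is odd and $C_0/r$-Lipschitz, (9) gives

$$-\langle u,\xi_t\rangle e_t=\delta\,(\bar\varepsilon/\varepsilon_t)^2\,\langle u,x_t\rangle\phi(\Pi x_t)+O(\delta r).$$

By Lemma B.1(ii), the average of this expression over $[2T,3T)$ is at least $\delta/(240b^2)-o(\delta)$.

The component of (10) along $u$ reads

$$Z_s=-\langle u,\bar e_s\rangle-\langle u,E_s\rangle-\frac{Z_{s+\tau}-Z_s}{\alpha_s}.$$

Average this identity over the windows in $[2T,3T)$. The first term was just bounded from below. The second has absolute value at most $65b\sigma\delta\le\delta/(480b^2)$. For the third, $1/\alpha_s$ is increasing and $|Z_s|\le32b\delta$, so summation by parts bounds its average by $O(\delta T^{\rho-1})=o(\delta)$.

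Within each window $Z_t$ varies by $o(\delta)$. Hence, for all large $j$,

$$\bigl\langle u,\ 3\Theta^{\rm RP}_{3T_j}-2\Theta^{\rm RP}_{2T_j}\bigr\rangle=\frac1{T_j}\int_{2T_j}^{3T_j}Z_t\,dt\ \ge\ \frac{\delta_j}{500b^2}.$$

Since $\theta^*=0$ and $\delta_j=T_j^{-2/d_\circ-o(1)}$, both conclusions follow. ∎

## C A Design with Nearly Optimal Exponent

Let $\mathcal F$ be the set of convex 1-Lipschitz functions on $[-\sqrt d,\sqrt d]^d$ that vanish at the origin. Bronshtein's theorem [21] states that, for $0<\eta\le1$, this set has an $\eta$-net in the supremum norm with at most $\exp(C_d\eta^{-d/2})$ elements.

**Proof of Theorem 3.4.** Take independent, uniformly distributed orthogonal matrices. Let $\{\xi_n\}$ list their columns, multiplied by $\sqrt d$. In continuous time, hold $\xi_n$ on $[n,n+1)$. Each block of $d$ columns has covariance exactly $I$, so every realization satisfies (A2) and (A3).

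*Choice of realization.* For each positive multiple $s$ of $d$, define

$$\eta_s=s^{-\varrho},\qquad\tau_s=d\bigl\lceil\eta_s^{-(d+4)/2}\bigr\rceil,\qquad\alpha_s=a_s\tau_s.$$

Since $\rho=\varrho(d+10)/2$ and $\gamma=2\varrho$,

$$\alpha_s\asymp\eta_s^3,\qquad\varepsilon_s\asymp\eta_s^2,\qquad\tau_s/s=o(\alpha_s).\tag{12}$$

For $F\in\mathcal F$, write $\Gamma_F(\xi)=\frac12\xi[F(\xi)-F(-\xi)]$. The averages of $\Gamma_F$ over successive blocks are independent and bounded. Apply Hoeffding's inequality to each coordinate, and to each member of an $\eta_s$-net. For a sufficiently large constant $C$,

$$\sup_{F\in\mathcal F}\Bigl\|\frac1{\tau_s}\int_s^{s+\tau_s}\Gamma_F(\xi_t)\,dt-\mathsf E\,\Gamma_F(\xi_0)\Bigr\|\le C\eta_s\tag{13}$$

except with probability at most $2d\exp(-\eta_s^{-d/2})$. These probabilities are summable in $s$. Fix a realization for which (13) holds for all large $s$.

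*One window.* Let $L\in\mathcal L_d$. None of the constants below depends on $L$. On $[s,s+\tau_s]$, the estimate moves by $O(\alpha_s(1+\|\Theta_s\|))$, and the gain and amplitude change by a relative amount $O(\tau_s/s)$. By (12), replacing $(\Theta_t,\varepsilon_t)$ by $(\Theta_s,\varepsilon_s)$ changes $D_t$ by $O(\eta_s(1+\|\Theta_s\|))$.

Apply (13) to $F(x)=[R(\Theta_s+\varepsilon_sx)-R(\Theta_s)]/\varepsilon_s$. As in Proposition 2.1, $\mathsf E\,\Gamma_F(\xi_0)=\nabla R_{\varepsilon_s}(\Theta_s)$. The quadratic part of $L$ contributes exactly $\Theta_s$. Therefore

$$\Theta_{s+\tau_s}=\Theta_s-\alpha_s\bigl[\nabla L_{\varepsilon_s}(\Theta_s)+O\bigl(\eta_s(1+\|\Theta_s\|)\bigr)\bigr].$$

*Convergence.* Put $V_s=\|\Theta_s-\theta^*\|^2$. Using (3), (12) and Young's inequality, for all large $s$,

$$V_{s+\tau_s}\le(1-\alpha_s)V_s+C'\alpha_s\eta_s^2.$$

Also $\eta_{s+\tau_s}^2\ge(1-\alpha_s/2)\eta_s^2$ for large $s$, by (12). Start the windows at a fixed large time, at which $V$ is bounded uniformly over $L$ and over bounded sets of initial conditions. Induction over successive windows gives $V_s=O(\eta_s^2)$.

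Within a window the estimate moves by $O(\eta_s^3)$. Hence $\|\Theta_t-\theta^*\|=O(t^{-\varrho})$, with the stated uniformity. ∎
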